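# Intersections of CA-Observable Languages of Discrete Event Systems under Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Shu and Lin showed that CA-observability is not closed under intersection. We ask which specifications are intersections of CA-observable languages. These are the large languages obtained from several supervisors that read the same sensors through separately attacked channels. For closed, regular, CA-controllable specifications and regular attack languages, we characterize decreasing, finite and arbitrary intersections. The decreasing intersections are the specifications achievable on every finite horizon, and we recognize them in exponential space. If the attacker cannot delete events, two computable supervisors achieve any such specification for all time, although no finite number of finite-state supervisors may do so. Whether two supervisors suffice, or finitely many, is undecidable even when the attacker only replaces single events by single events. Under such replacement attacks, arbitrary intersections are recognizable in polynomial time, and existence of the infimal CA-observable superlanguage is 2EXPSPACE-complete. For general finite attack languages, these last two problems are undecidable.

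**Index Terms.** Discrete event systems, supervisory control, cyber attacks, CA-observability, decidability.

## I. Introduction

A supervisor restricts a discrete event system by disabling events according to what it has observed. Controllability [1] and observability [2] identify the closed languages that can be obtained in this way. Both are preserved by intersection, which has two consequences. Every closed specification has an infimal controllable and observable superlanguage [2], [3]. Also, several supervisors with the same sensors achieve nothing that one cannot. For supervisors with different sensors, exact achievability of a closed regular specification remains decidable, through coobservability [4].

Faulty or attacked sensors make observations nondeterministic. Ushio and Takai [5] model this by automata with nondeterministic outputs, and Wakaiki, Tabuada and Hespanha [6] study observability under a set of attacks. Zheng, Shu and Lin [7] introduce the ALTER model, in which the observation of a transition is replaced by a string from an attack language. They bound the supervised behavior from above by the large language, and characterize large languages by CA-controllability and CA-observability.

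Wang, Shu and Lin [8] treat the corresponding lower bound, the small language, whose observability condition is preserved by intersection. Wang, Komenda and Lin [9] coordinate local supervisors under attacks for conditionally decomposable specifications.

The closest work is [10]. It checks CA-observability with an augmented automaton and gives two CA-observable languages whose intersection is not CA-observable. Its authors conclude that an infimal CA-observable superlanguage need not exist.

That example also shows that two supervisors with identical sensors can achieve a large language that one cannot. In this paper, we ask how much is gained in this way: *which specifications are intersections of CA-observable languages, and can they be recognized?* For closed, regular, CA-controllable specifications $K$, the answers are as follows.

| Question about $K$ | Replacement attacks | Regular attack languages |
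|---|---|---|
| CA-observable? | decidable [10] | decidable [10] |
| Intersection of a decreasing sequence? | same as CA-observable | decidable in exponential space |
| Intersection of $k\ge2$, or of finitely many? | undecidable | undecidable |
| Intersection of any family? | polynomial time | undecidable |
| Infimal superlanguage exists? | 2EXPSPACE-complete | undecidable |

The paper goes beyond [10] in three respects. (1) The three kinds of intersection are characterized by one covering relation, and the last four rows of the table are established. (2) Control on every finite horizon is shown to be strictly weaker than CA-observability. Without deletions, it implies that two supervisors suffice for all time. (3) The chromatic number of any length-preserving automatic graph is realized, effectively, as a number of supervisors.

We use two substantial outside results: the limitedness theorem for distance automata [11], [12], and a theorem of Barceló, Figueira and Morvan on coloring automatic graphs [13].

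Section II recalls the model, and Section III gives the characterizations. Sections IV, V and VI treat decreasing, finite and arbitrary intersections. Section VII concludes. Proofs are in the appendices.

## II. Supervisory Control under Cyber Attacks

### A. Discrete Event Systems

The plant is a finite deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ generating $L(G)$. The controllable and observable events form the sets $\Sigma_c$ and $\Sigma_o$, and $P:\Sigma^*\to\Sigma_o^*$ is the projection. "Closed" means prefix-closed. The specification is $K=L(H)$, where $H$ is the restriction of $G$ to a set $Q_H\ni q_0$ of safe states.

### B. ALTER Model

Some observable transitions are attackable. Each such transition $tr$ has a nonempty attack language $A_{tr}\subseteq\Sigma_o^*$, marked by a finite automaton $F_{tr}$. For any other transition, with event $\sigma$, put $A_{tr}=\{P(\sigma)\}$. A string $s$ that takes the transitions $tr_1,\dots,tr_n$ has the possible observations
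$$\Phi(s)=A_{tr_1}\cdots A_{tr_n}.$$
For $T\subseteq L(G)$, let $\Phi(T)=\bigcup_{t\in T}\Phi(t)$.

We speak of *replacement attacks* if $A_{tr}\subseteq\Sigma_o$ for all attackable transitions. The attacker *cannot delete* if $\varepsilon\notin A_{tr}$ for all attackable transitions.

### C. Supervisory Control

A supervisor is a map $\mathcal S:\Sigma_o^*\to2^\Sigma$ giving the enabled events. It is *finite-state* if a finite Moore machine computes it. The attacker can override commands for the events of $\Sigma_c^a\subseteq\Sigma_c$, so only those of $\Sigma_d=\Sigma_c-\Sigma_c^a$ can be reliably disabled.

The *large language* $L_a(\mathcal S^a/G)$ of [7] contains $\varepsilon$. It contains $s\sigma$ if and only if it contains $s$, $s\sigma\in L(G)$, and
$$\sigma\notin\Sigma_d\ \vee\ (\exists w\in\Phi(s))\ \sigma\in\mathcal S(w).\tag{1}$$
As in [10], all results concern this upper bound. They do not assert that a legal string can be executed under every attack.

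For a closed language $M\subseteq L(G)$, define
$$E_\sigma(M)=\{s:s\sigma\in M\},\qquad D_\sigma(M)=\{t\in M:t\sigma\in L(G)-M\}.$$
A set $T\subseteq L(G)$ *covers* a string $s$ if $\Phi(s)\subseteq\Phi(T)$. The definitions of [7] then take the following form.

**Definition 1.** $M$ is *CA-controllable* if $D_\sigma(M)=\emptyset$ for all $\sigma\notin\Sigma_d$. It is *CA-observable* if, for every $\sigma$, $D_\sigma(M)$ covers no string of $E_\sigma(M)$. We call $M$ *achievable* if it is nonempty, closed, CA-controllable and CA-observable.

The achievable languages are exactly the large languages. This is proved in [7] for regular languages, and Appendix A checks that regularity is not needed. Taking $\Sigma_d=\Sigma$ turns each result below into one about CA-observability alone.

## III. Intersections of CA-Observable Languages

Suppose several supervisors each receive a separately attacked copy of the sensor readings, and an event is blocked when any of them disables it. Applying (1) with one observation per supervisor gives the intersection of their large languages.

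Let $\nu(K)$ be the least number of achievable languages with intersection $K$, and put $\nu(K)=\infty$ if no finite number suffices. A supervisor is *correct up to horizon $n$* if its large language and $K$ have the same strings of length at most $n$.

Any intersection of achievable languages is CA-controllable, so **we assume from now on that $K$ is CA-controllable**. We abbreviate $E_\sigma=E_\sigma(K)$ and $D_\sigma=D_\sigma(K)$.

**Definition 2.** A set $T\subseteq L(G)$ is *$\sigma$-free* if it covers no string of $E_\sigma$.

Subsets of $\sigma$-free sets are $\sigma$-free. The language $K$ is CA-observable exactly when every $D_\sigma$ is $\sigma$-free.

**Lemma 1.**

1. Let $T_\sigma$ be $\sigma$-free for each $\sigma\in\Sigma_d$, and let $\mathcal S$ disable $\sigma$ exactly on $\Phi(T_\sigma)$. Then $L_a(\mathcal S^a/G)$ contains $K$ and contains no string $t\sigma$ with $t\in T_\sigma$.
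2. If $M\supseteq K$ is achievable, then $D_\sigma(M)$ is $\sigma$-free.

**Theorem 1.**

1. $\nu(K)\le k$ if and only if every $D_\sigma$ is a union of $k$ $\sigma$-free sets.
2. $K$ is the intersection of some family of achievable languages if and only if every one-element subset of every $D_\sigma$ is $\sigma$-free.
3. The following are equivalent:
   - (a) $K$ is the intersection of a decreasing sequence of achievable languages;
   - (b) every finite subset of every $D_\sigma$ is $\sigma$-free;
   - (c) for every $n$, some supervisor is correct up to horizon $n$.

When the conditions of part 3 hold, we call $K$ *finite-horizon achievable*. If all attack languages are finite, then each $\Phi(s)$ is finite, and this property coincides with CA-observability.

Our examples and lower bounds share one form. Take disjoint regular languages $E,D\subseteq\Sigma_0^*$ and a new event $c\in\Sigma_d$. The *test system* for $(E,D)$ has
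$$L(G)=\Sigma_0^*\cup(E\cup D)c,\qquad K=\Sigma_0^*\cup Ec.$$
Here $G$ is the product of complete deterministic automata for $E$ and $D$, with one safe and one unsafe sink added. All events are observable. All transitions with event $a$ have the same attack language $A_a$, which is $\{a\}$ unless stated otherwise. Then $E_c=E$, $D_c=D$, and all other sets $D_\sigma$ are empty. In a test system, "free" means $c$-free.

## IV. Checking Decreasing Intersections

Condition 3(b) quantifies over all strings $s$ and all finite covers. We check it with an augmented automaton in which a state may drop out of an estimate when the plant strings leading to it become arbitrarily long.

Following [10], replace each attackable transition $tr=(q,\sigma,q')$ of $H$ by a private copy of $F_{tr}$. Add an $\varepsilon$-edge from $q$ to its initial state and $\varepsilon$-edges from its marked states to $q'$. Relabel every other transition of $H$ by the projection of its event.

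Give cost 1 to these relabeled transitions and to the edges entering a copy of $F_{tr}$. All other edges have cost 0. Call the result $H^\diamond$, its state set $V$, and let $N=|V|$.

For $q\in Q_H$, there is a path from $q_0$ to $q$ with label $w$ and cost $n$ exactly when some $t\in K$ of length $n$ reaches $q$ and has $w\in\Phi(t)$. The strings of $D_\sigma$ are the strings of $K$ that reach
$$Q_\sigma=\{q\in Q_H:\delta(q,\sigma)\in Q-Q_H\}.$$

**Definition 3.** Let $x,y\subseteq V$ and $X\subseteq\Sigma_o^*$. A string $w$ is an *$n$-witness* for $(x,y)$ if every path that starts in $x$, has label $w$ and costs at most $n$ ends in $y$. We write $x\xrightarrow{X}y$ if $X$ contains an $n$-witness for $(x,y)$ for every $n$.

**Lemma 2.**

1. $x\xrightarrow{XY}z$ if and only if $x\xrightarrow{X}y$ and $y\xrightarrow{Y}z$ for some $y\subseteq V$.
2. Given a finite automaton for $X$, the relation $x\xrightarrow{X}y$ is decidable in polynomial space.

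The *limit augmented automaton* $H_{lim}$ has states $(q,\mathcal X)$ with $q\in Q_H$ and $\mathcal X\subseteq2^V$. It starts in $(q_0,\mathcal X_0)$, where $\mathcal X_0=\{y:\{q_0\}\xrightarrow{\{\varepsilon\}}y\}$. For each transition $tr=(q,\sigma,q')$ of $H$, the event $\sigma$ leads from $(q,\mathcal X)$ to
$$\big(q',\ \{y:(\exists x\in\mathcal X)\ x\xrightarrow{A_{tr}}y\}\big).$$

**Theorem 2.** $K$ is finite-horizon achievable if and only if every accessible state $(q,\mathcal X)$ of $H_{lim}$ satisfies
$$(\forall\sigma\in\Sigma)\quad\delta(q,\sigma)\in Q_H\ \Rightarrow\ V-Q_\sigma\in\mathcal X.\tag{2}$$
This is decidable in exponential space.

**Algorithm 1** (Check finite-horizon achievability of $K$)

1. Construct $H^\diamond$ with its costs.
2. Compute $\mathcal X_0$ and the relations $\xrightarrow{A_{tr}}$ by Lemma 2.
3. Search $H_{lim}$ for an accessible state violating (2).
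4. Answer No if there is one, and Yes otherwise.

The automaton $H_{lim}$ has at most $|Q_H|2^{2^N}$ states. This is the same bound as for the augmented automaton of [10].

The next theorem bounds the memory needed for a given horizon.

**Theorem 3.** Let $K$ be finite-horizon achievable, and let $m(n)$ be the least number of states of a supervisor correct up to horizon $n$. Then $m(n)\le(n+1)^N$. If $K$ is CA-observable, $m(n)$ is bounded. Otherwise $m(n)=\Omega(n)$.

Without deletions, a second supervisor removes the horizon.

**Theorem 4.** If the attacker cannot delete and $K$ is finite-horizon achievable, then $\nu(K)\le2$. The two supervisors can be chosen computable.

The following example shows that "computable" cannot be improved to "finite-state", and that the assumption on deletions is needed.

**Example 1.** Consider the test system with $E=\alpha^+$, $D=\beta^+$ and $A_\alpha=\beta^+$. Thus $\Phi(\alpha^k)=\{\beta^m:m\ge k\}$. In both cases below, $D$ covers $\alpha$, while finite subsets of $D$ have finitely many observations and are free. So $K$ is finite-horizon achievable but not CA-observable.

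(a) Let $A_\beta=\{\beta,\beta\beta\}$. By Theorem 4, $\nu(K)=2$. A finite-state supervisor whose large language contains $K$ enables $c$ after $\beta^m$ for infinitely many $m$, hence along an infinite arithmetic progression. Since $\Phi(\beta^k)=\{\beta^m:k\le m\le2k\}$, it admits the illegal string $\beta^kc$ for all large $k$. So no finite number of finite-state supervisors achieves $K$.

(b) Let $A_\beta=\{\beta,\varepsilon\}$. Every infinite subset of $D$ covers $\alpha$, so $\nu(K)=\infty$.

## V. Finite Intersections

A *length-preserving automatic graph* is a set $R$ of pairs of equally long strings over a finite alphabet $\Lambda$ that is regular when read as a language over $\Lambda\times\Lambda$. A *coloring* assigns colors to $\Lambda^*$ so that the two strings of each pair in $R$ get different colors. It is *regular* if its color classes are regular. Let $\chi(R)$ be the least number of colors, or $\infty$ if there is no finite coloring.

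**Theorem 5.** From any length-preserving automatic graph $R$, one can construct a test system with replacement attacks such that $K$ is an intersection of achievable languages and
$$\nu(K)=\chi(R).$$
If $R$ has a regular $k$-coloring, then $k$ finite-state supervisors achieve $K$.

The obstacle is that replacements act independently at each position. If a string has exactly two observations, they differ in one position, whereas adjacent vertices of $R$ may differ everywhere. In our construction, one replacement changes which of two interleaved strings is read from the rest of the observation.

Complete graphs give every finite value of $\nu(K)$, and a loop gives $\nu(K)=\infty$. The systems with $\nu(K)\ge2$ obtained here are not finite-horizon achievable, because their attack languages are finite. With Example 1(b), this shows that finite and decreasing intersections are incomparable, and that some intersections are of neither kind.

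Barceló, Figueira and Morvan [13, Theorem 3.2] prove that no algorithm separates the length-preserving automatic graphs with a regular 2-coloring from those with $\chi(R)=\infty$. Theorem 5 therefore gives the following.

**Corollary 1.** Under replacement attacks, with all events observable, no algorithm separates the specifications achieved by two finite-state supervisors from those with $\nu(K)=\infty$. In particular, it is undecidable whether $k$ supervisors suffice, for each fixed $k\ge2$, and whether finitely many suffice. This holds with or without the finite-state requirement.

## VI. Arbitrary Intersections and Infimal Superlanguages

Let $K^\cap$ be the intersection of all achievable superlanguages of $K$. One such superlanguage is $L(G)$. The language $K^\cap$ is closed and CA-controllable. Hence the *infimal*, that is, least, achievable superlanguage exists if and only if $K^\cap$ is CA-observable.

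By the two parts of Lemma 1, for $t\in K^\cap$ and $t\sigma\in L(G)$,
$$t\sigma\notin K^\cap\iff\sigma\in\Sigma_d\text{ and }\{t\}\text{ is }\sigma\text{-free}.\tag{3}$$

**Theorem 6.** Under replacement attacks:

1. Whether $K$ is an intersection of achievable languages is decidable in polynomial time.
2. One can construct a deterministic automaton with at most $|Q|2^{|Q_H|}$ states generating $K^\cap$.
3. Deciding whether the infimal achievable superlanguage of $K$ exists is 2EXPSPACE-complete.

**Theorem 7.** For test systems with finite attack languages, it is undecidable whether $K$ is an intersection of achievable languages. It is also undecidable whether the infimal achievable superlanguage of $K$ exists.

Thus, for regular attack languages, one can decide whether some string of $E_\sigma$ is covered by all of $D_\sigma$, or by finitely many of its strings. One cannot decide whether some string is covered by a single string of $D_\sigma$.

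## VII. Conclusion

We have described the intersections of CA-observable languages. (1) Decreasing intersections express control on every finite horizon and are decidable. Without deletions, they need only two supervisors. (2) Finite intersections encode graph coloring and are undecidable under replacement attacks. (3) Arbitrary intersections, and existence of the infimal superlanguage, are decidable under replacement attacks but not for all finite attack languages.

We leave open whether the exact growth rate of $m(n)$ in Theorem 3 can be computed.

## Appendix A. Proofs of Lemma 1 and Theorem 1

*Lemma 1.* For part 1, let $s\sigma\in K$ with $\sigma\in\Sigma_d$. Freeness gives $w\in\Phi(s)-\Phi(T_\sigma)$, and $\sigma\in\mathcal S(w)$. By induction on length, the large language contains $K$. For $t\in T_\sigma$, every observation of $t$ disables $\sigma$. Part 2 follows from $E_\sigma\subseteq E_\sigma(M)$. This proof uses only that $K\subseteq L(G)$ is nonempty and closed. ∎

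*Achievable languages are the large languages.* A large language $M$ is nonempty, closed and CA-controllable by (1). If $s\sigma\in M$ and $\sigma\in\Sigma_d$, some $w\in\Phi(s)$ enables $\sigma$, and then $w\notin\Phi(D_\sigma(M))$. If $\sigma\notin\Sigma_d$, then $D_\sigma(M)$ is empty and covers nothing. So $M$ is achievable.

Conversely, let $M$ be achievable. Apply Lemma 1 with $M$ in place of $K$ and $T_\sigma=D_\sigma(M)$. Every string of $L(G)-M$ has a prefix $t\sigma$ with $t\in D_\sigma(M)$, so the resulting large language is $M$.

*Theorem 1, parts 1 and 2.* Suppose $K=\bigcap_iM_i$ with each $M_i$ achievable. The sets
$$T_{i,\sigma}=\{t\in D_\sigma:t\sigma\notin M_i\}\subseteq D_\sigma(M_i)$$
are $\sigma$-free by Lemma 1, and their union is $D_\sigma$. This proves necessity in both parts.

Conversely, suppose $D_\sigma=\bigcup_iT_{i,\sigma}$ with $\sigma$-free sets $T_{i,\sigma}$. For part 2, use sets with at most one element. Lemma 1 gives achievable languages $M_i\supseteq K$. Their intersection is closed and contains no $t\sigma$ with $t\in D_\sigma$, so it equals $K$.

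*Part 3.* Under (a), the sets $T_{i,\sigma}$ above increase with $i$. Every finite subset of $D_\sigma$ lies in one of them, which gives (b).

Under (b), apply Lemma 1 to $T_\sigma=\{t\in D_\sigma:|t|<n\}$. The resulting languages $M_n\supseteq K$ decrease with $n$ and agree with $K$ up to length $n$. This gives (a) and (c).

Under (c), take $s\in E_\sigma$ and a finite $T\subseteq D_\sigma$. Choose $n$ greater than the lengths of all these strings, and let $M$ be the large language of a supervisor correct up to horizon $n$. Then $s\in E_\sigma(M)$ and $T\subseteq D_\sigma(M)$, so $T$ does not cover $s$. This gives (b). ∎

## Appendix B. Proofs of Lemma 2 and Theorem 2

The idea of separating bounded from unbounded costs by passing to a limit goes back to Leung [14]. Only an elementary form of it is needed here.

*Lemma 2, part 1.* If $u$ is an $n$-witness for $(x,y)$ and $v$ is one for $(y,z)$, then $uv$ is one for $(x,z)$. Indeed, a path with label $uv$ and cost at most $n$ splits into paths with labels $u$ and $v$, each of cost at most $n$.

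Conversely, for each $n$ choose $u_n\in X$ and $v_n\in Y$ such that $u_nv_n$ is a $2n$-witness for $(x,z)$. Let $y_n$ be the set of states reached from $x$ with label $u_n$ at cost at most $n$. Then $u_n$ is an $n$-witness for $(x,y_n)$, and $v_n$ is one for $(y_n,z)$. Some set $y$ equals $y_n$ for infinitely many $n$. An $n$-witness is also a witness for all smaller bounds, so $x\xrightarrow{X}y$ and $y\xrightarrow{Y}z$.

*Part 2.* A nondeterministic automaton with edge costs in $\{0,1\}$ is *limited* if, for some $n$, every accepted string has an accepting path of cost at most $n$. Limitedness is decidable [11], in polynomial space [12].

Let $B$ be $H^\diamond$ with initial states $x$ and accepting states $V-y$. The relation $x\xrightarrow{X}y$ fails exactly when $B$ accepts all of $X$ and the product of $B$ with the automaton for $X$ is limited. The inclusion is decidable in polynomial space.

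Before testing limitedness, eliminate $\varepsilon$-edges. Give a new edge cost 0 if it can be realized at cost 0, and cost 1 otherwise. This changes the least costs of nonempty strings by at most a constant factor, so it preserves limitedness. ∎

*Theorem 2.* By Lemma 2 and induction on $|s|$, a string $s\in K$ leads $H_{lim}$ to
$$\big(\delta(q_0,s),\ \{y:\{q_0\}\xrightarrow{\Phi(s)}y\}\big).$$
A string $w$ is an $n$-witness for $(\{q_0\},V-Q_\sigma)$ exactly when $w\notin\Phi(\{t\in D_\sigma:|t|\le n\})$. Hence the second component contains $V-Q_\sigma$ exactly when no finite subset of $D_\sigma$ covers $s$. So (2), for all accessible states, is condition 3(b) of Theorem 1.

A state of $H_{lim}$ takes $2^N+O(\log|Q|)$ bits, and its successors are computable in exponential space. A path to a violating state can be guessed one state at a time. Savitch's theorem gives a deterministic exponential-space algorithm. ∎

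## Appendix C. Proof of Theorem 3

For each $p\in V$, store the least cost of a path from $q_0$ to $p$ labeled by the current observation. Store $n$ if this cost is at least $n$ or there is no such path. These values can be updated letter by letter, and there are at most $(n+1)^N$ combinations. Disable $\sigma$ when some state of $Q_\sigma$ has a value below $n$. This is the supervisor for $M_n$ in Appendix A.

If $K$ is CA-observable, the finite-state supervisor that disables $\sigma$ on the regular language $\Phi(D_\sigma)$ serves for all $n$.

Otherwise, fix $s\in E_\sigma$ covered by $D_\sigma$. Then $\sigma\in\Sigma_d$. Fix an $r$-state automaton for $\Phi(s)$, and consider an $m$-state supervisor correct up to a horizon $n>|s|$. It enables $\sigma$ after some $w\in\Phi(s)$. By the product construction, we may take $|w|<rm$.

Since $w\in\Phi(D_\sigma)$, it labels a path in $H^\diamond$ from $q_0$ to $Q_\sigma$. A shortest such path never repeats a pair consisting of a state and a position in $w$. It therefore has fewer than $N(|w|+1)\le Nrm$ edges. So $w\in\Phi(t)$ for some $t\in D_\sigma$ with $|t|<Nrm$.

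If $|t|<n$, the supervisor would admit $t$, and hence the illegal string $t\sigma$, within the horizon. Thus $n\le|t|<Nrm$, and $m>n/(Nr)$. ∎

## Appendix D. Proof of Theorem 4

We adapt Bernstein's classical argument for splitting each of countably many infinite sets.

Fix $\sigma$. If $E_\sigma$ is empty, then $D_\sigma$ is itself $\sigma$-free. Otherwise, list $E_\sigma$ effectively as $s_1,s_2,\dots$, with repetitions, so that every string occurs at both an odd and an even index.

Put $D^{<n}=\{t\in D_\sigma:|P(t)|<n\}$. For these strings, $\Phi(t)$ is a product of fewer than $n$ languages $A_{tr}$, so only finitely many sets $\Phi(t)$ occur. Thus $D^{<n}$ has the same observations as one of its finite subsets, and is $\sigma$-free.

Let $n_0=0$. For $j=1,2,\dots$, choose
$$w_j\in\Phi(s_j)-\Phi(D^{<n_{j-1}}),\qquad n_j=1+\max(n_{j-1},|w_j|).$$
Call $D^{<n_j}-D^{<n_{j-1}}$ the $j$th layer. The layers partition $D_\sigma$. Since the attacker cannot delete, $w\in\Phi(t)$ implies $|P(t)|\le|w|$. Hence every $t\in D_\sigma$ with $w_j\in\Phi(t)$ lies in layer $j$.

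Let $T_0$ and $T_1$ be the unions of the even and the odd layers. For odd $j$, the string $w_j$ shows that $T_0$ does not cover $s_j$. For even $j$, it shows the same for $T_1$. Both sets are therefore $\sigma$-free, and Theorem 1 gives $\nu(K)\le2$.

Each $w_j$ is chosen from an effectively given nonempty regular language, and each layer is effectively regular. Only finitely many layers can produce a given observation. So $\Phi(T_0)$ and $\Phi(T_1)$ are decidable, and the supervisors of Lemma 1 are computable. ∎

## Appendix E. Proof of Theorem 5

We realize a product of $R$ with shift graphs. Shift graphs and the Ramsey argument for them are due to Erdős and Hajnal [15]. They also appear in [13].

Let $\Lambda'=\Lambda\cup\{\dashv\}$, where $\dashv$ is a new end marker. A *cell* is a pair $e=(e_0,e_1)\in\Lambda'\times\Lambda'$. The events are:

- the cells and a blank $b$, which are not attackable;
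- a copy $\hat e$ of each cell, with $A_{\hat e}=\{e,b\}$;
- events $[a,i]$ for $a\in\Lambda'$ and $i\in\{0,1\}$, with $A_{[a,i]}=\{e:e_i=a\}$;
- an event $\star$, which can be observed as any cell or as $b$.

*The set $D$.* Take $x\in\Lambda^m$ and $I=\{i_1<\dots<i_{m+1}\}\subseteq\{1,\dots,n\}$, and put $x_{m+1}={\dashv}$. Let $t(x,I,n)$ be the string of length $n$ with $[x_j,j\bmod2]$ at position $i_j$, with $\star$ at all positions after $i_{m+1}$, and with $b$ elsewhere. These strings form a regular language $D$.

An observation $w$ of $t(x,I,n)$ determines $x$, $I$ and $n$. Indeed, $n=|w|$, and one reads component $j\bmod2$ of the $j$th cell of $w$ until $\dashv$ appears. So the sets $\Phi(t)$, $t\in D$, are pairwise disjoint.

*The set $E$.* Take $(x,y)\in R$ with $|x|=m$, and $J=\{i_1<\dots<i_{m+2}\}\subseteq\{1,\dots,n\}$. Put $x_{m+1}=x_{m+2}=y_0=y_{m+1}={\dashv}$. For $1\le j\le m+2$, let $e^j$ be the cell with $x_j$ in component $j\bmod2$ and $y_{j-1}$ in the other component.

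Let $s(x,y,J,n)$ be the string of length $n$ with $\hat e^1$ at position $i_1$, with $e^j$ at position $i_j$ for $j\ge2$, and with $b$ elsewhere. These strings form a language $E$ disjoint from $D$. It is regular: an automaton skips blanks, tracks the parity of $j$, stores $x_j$ until the next cell supplies $y_j$, and simulates the automaton for $R$.

*Free sets.* The string $s(x,y,J,n)$ has exactly two observations. If $\hat e^1$ is observed as $e^1$, the $j$th observed cell is $e^j$, and the reading rule returns $x$. If it is observed as $b$, the $j$th observed cell is $e^{j+1}$, whose component $j\bmod2$ is $y_j$. The two observations therefore belong, respectively, to
$$t(x,J-\{i_{m+2}\},n)\quad\text{and}\quad t(y,J-\{i_1\},n).\tag{4}$$
These two strings are distinct. By disjointness, a subset of $D$ is free exactly when it contains no pair (4). In particular, all one-element sets are free. By Theorem 1, $K$ is an intersection of achievable languages, and $\nu(K)$ is the chromatic number of the graph on $D$ with edges (4).

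*The chromatic number.* Given a coloring of $R$, assign to $t(x,I,n)$ the color of $x$. This proves $\nu(K)\le\chi(R)$. If the coloring is regular, so are the color classes in $D$ and their images under $\Phi$. The supervisors of Lemma 1 are then finite-state.

Conversely, take a proper $k$-coloring of $D$ and fix $m$. Label each $(m+1)$-element set $I\subseteq\{1,\dots,n\}$ by the function sending $x\in\Lambda^m$ to the color of $t(x,I,n)$. The number of labels does not depend on $n$.

For large $n$, Ramsey's theorem gives an $(m+2)$-element set $J$ all of whose $(m+1)$-element subsets have the same label $h_m$. By (4), $h_m(x)\ne h_m(y)$ whenever $(x,y)\in R$ and $|x|=m$. Together, the functions $h_m$ form a $k$-coloring of $R$. ∎

## Appendix F. Proof of Theorem 6

Under replacement attacks, $\Phi(s)$ is a product of nonempty subsets of $\Sigma_o$, one for each observable transition. Hence $\Phi(s)\subseteq\Phi(t)$ exactly when the products have equally many factors and inclusion holds factor by factor.

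*Part 1.* Explore $Q_H\times Q_H$ from $(q_0,q_0)$. In one move, either one component takes an unobservable transition of $H$, or the two take observable transitions $tr,tr'$ of $H$ with $A_{tr}\subseteq A_{tr'}$. The accessible pairs are those reached by strings $s,t\in K$ with $\Phi(s)\subseteq\Phi(t)$. By Theorem 1, the answer is No exactly when some accessible $(q,q')$ and some $\sigma$ satisfy $\delta(q,\sigma)\in Q_H$ and $q'\in Q_\sigma$.

*Part 2.* For $t\in L(G)$, let
$$Y(t)=\{\delta(q_0,s):s\in K,\ \Phi(s)\subseteq\Phi(t)\}.$$
The set $Y(\varepsilon)$ is the unobservable reach of $q_0$ in $H$. An unobservable transition leaves $Y$ unchanged. For an observable transition $tr'$, follow from $Y$ all observable transitions $tr$ of $H$ with $A_{tr}\subseteq A_{tr'}$, and take the unobservable reach in $H$.

The set $\{t\}$ is $\sigma$-free exactly when no $q\in Y(t)$ has $\delta(q,\sigma)\in Q_H$. By (3), the pairs $(\delta(q_0,t),Y(t))$ are the states of an automaton generating $K^\cap$.

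*Part 3, upper bound.* Complete this automaton with a dump state and take its product with $G$, letting transitions inherit their attack languages. This presents $K^\cap$ by a sub-automaton of an exponentially large plant. The attack languages are finite, so Theorem 2 decides its CA-observability in doubly exponential space.

*A criterion for test systems.* In any test system, let $D'=\{t\in D:\{t\}\text{ is free}\}$. By (3), $K^\cap=L(G)-D'c$. This language is CA-observable exactly when $D'$ covers no string of $E\cup(D-D')$. Each string of $D-D'$ covers a string of $E$. Therefore
$$\text{the infimal achievable superlanguage exists}\iff D'\text{ is free}.\tag{5}$$

*Lower bound, first step.* Let $B$ be a nondeterministic automaton over $X\times\{0,1\}\times\{0,1\}$, where $X$ is a finite alphabet. Consider the statement
$$(\forall x\in X^+)(\exists y\in\{0,1\}^{|x|})(\forall z\in\{0,1\}^{|x|})\quad B\text{ accepts }(x,y,z).\tag{6}$$
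Build a test system with these events:

- the pairs $(a,i)\in X\times\{0,1\}$ and the edges of $B$, which are not attackable;
- the letters $a\in X$, with $A_a=\{(a,0),(a,1)\}$;
- the triples $(a,i,j)$, each observable as $(a,i)$ or as any edge of $B$ labeled $(a,i,j)$.

Let $D$ consist of all nonempty strings of triples. Let $E$ consist of $X^+$ and the nonempty accepting runs of $B$, written as strings of edges. The system has polynomial size.

A single string of $D$ has only one observation consisting of pairs, so it covers no string of $X^+$. It covers an accepting run exactly when it is the label of that run. Thus $D'$ is the set of nonempty strings rejected by $B$.

The set $D'$ covers no accepting run. It covers $x\in X^+$ exactly when, for every $y$, some $(x,y,z)$ is rejected. By (5), the infimal superlanguage exists if and only if (6) holds.

*Second step.* We show that (6) is 2EXPSPACE-hard, using nested counters in the manner of Stockmeyer [16]. The standard encoding of Turing machines by tiles [17] makes the following problem 2EXPSPACE-complete. Given tiles, horizontal and vertical compatibility relations, a first and a last tile, and $n$ in unary, can some rectangle of width $2^{2^n}$ be tiled?

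A *block* consists of $n$ index digits followed by one address digit. A *square* is a tile followed by blocks. Digits are binary, least significant first, and the two kinds use different letters. A *row* ends at each square whose address digits are all 1. A string $x$ encodes a tiling if it satisfies three conditions.

- **(T1)** It is a sequence of squares, each with block indices $0,\dots,2^n-1$ in order. The first square has the first tile and all address digits 0. The last has the last tile and all address digits 1. Neighbors within a row are horizontally compatible.
- **(T2)** Any two blocks in consecutive squares have different indices or obey the increment rule. The rule is that their address digits differ exactly when all earlier address digits in the first of the two squares are 1.
- **(T3)** Any two squares in consecutive rows have vertically compatible tiles, or contain blocks with equal indices and different address digits.

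Given (T1), condition (T2) makes the addresses count modulo $2^{2^n}$. The rows then have the required width, and (T3) is the vertical constraint.

Read $y$ and $z$ as sets of marked positions, marking a block by its first letter. Impose the following requirements on $(x,y,z)$.

1. The string $x$ satisfies (T1).
2. If $y$ marks exactly two blocks, in consecutive squares, that violate the increment rule, then $z$ marks exactly one index digit in each. These digits have the same place and different values.
3. If $y$ marks exactly two vertically incompatible tiles, in consecutive rows, then $z$ marks exactly one block in each of their squares. These blocks have different address digits and, for every $j\le n$, equal $j$th index digits.

These requirements are a conjunction of $O(n)$ deterministic automata of polynomial size. For each $j$, one automaton checks the increment of index digit $j$ in (T1), and one checks digit $j$ in requirement 3. Every automaton stores only a constant number of tiles, flags and counters bounded by $n$.

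The string $x$ encodes a tiling exactly when, for every $y$, some $z$ meets all the requirements. Let $B$ be the disjoint union of the complements of these automata. Then (6) holds exactly when no tiling exists. Since 2EXPSPACE is closed under complement, the lower bound follows. ∎

## Appendix G. Proof of Theorem 7

Take an instance of Post's correspondence problem, given by morphisms $u,v:I^*\to\Lambda^*$ with nonempty images of letters. It is undecidable whether there is a *solution*, that is, some $x\in I^+$ with $u(x)=v(x)$ [18]. Let $h$ bound the lengths of the images of letters.

*Two substitutions.* Let $C=(\Lambda\times\Lambda)\cup\{0,1\}\cup\{0',1'\}$, disjoint from $I$. For $z\in(\Lambda\times\Lambda)^*$, write $z^{(1)},z^{(2)}$ for its two components. For $i\in I$, define finite sets of nonempty strings
$$\begin{aligned}
f(i)&=\{z:z^{(1)}=u(i)\}\ \cup\ \{0^{|u(i)|}1^k:0\le k\le h\}\ \cup\ \{0',1'\}^{|u(i)|},\\
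g(i)&=\{z:z^{(2)}=v(i)\}\ \cup\ \{0,1\}^{|v(i)|}\ \cup\ \{(0')^{|v(i)|}(1')^k:0\le k\le h\}.
\end{aligned}$$
Extend $f$ and $g$ to $I^+$ by concatenation.

Let $Z_=$ be the set of nonempty strings of pairs $(a,a)$. Let $Z_{\ne}$ consist of the strings over $\Lambda\times\Lambda$ containing an unequal pair, the strings over $\{0,1\}$ containing $1$, and the strings over $\{0',1'\}$ containing $1'$. Then
$$\begin{aligned}
f(x)\cap g(x)\cap Z_=\ne\emptyset&\iff u(x)=v(x),\\
f(x)\cap g(x)\cap Z_{\ne}\ne\emptyset&\iff u(x)\ne v(x).
\end{aligned}\tag{7}$$
To see this, note that a string over $\Lambda\times\Lambda$ lies in $f(x)\cap g(x)$ exactly when its components are $u(x)$ and $v(x)$.

Over $\{0,1\}$, the set $g(x)$ consists of all strings of length $|v(x)|$. The strings of $f(x)$ over this alphabet have $|u(x)|$ zeros, and every number of ones from 0 to $h|x|$ occurs. So a common string containing 1 exists exactly when $|u(x)|<|v(x)|$. The primed letters detect the opposite inequality. This proves (7).

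*Covering by one string.* We use the placement of separators from the classical reduction of the modified correspondence problem [18]. Define morphisms $\ell(a)=\#a$ and $r(a)=a\#$ for $a\in C$.

The events are the letters of $C$, the separator $\#$, an event $\eta$, the letters $i\in I$, and copies $\bar i$ of them. Put
$$A_\eta=\{\#,\varepsilon\},\qquad A_i=\ell(f(i))\cup r(g(i))\cup\{\bar i\}.$$
For $z\in C^+$ and $x\in I^+$, let $s_z=\eta\,r(z)$ and $t_x=x\eta$. Then $\Phi(s_z)=\{\ell(z)\#,\ r(z)\}$.

Consider a factorization of either observation according to $\Phi(t_x)$. No $\bar i$ occurs, so every factor from a set $A_i$ has positive even length and starts at an odd position. In $\ell(z)\#$, all these factors begin with $\#$ and so come from the sets $\ell(f(i))$. In $r(z)$, they begin with letters of $C$ and so come from the sets $r(g(i))$.

Thus $\ell(z)\#\in\Phi(t_x)$ exactly when $z\in f(x)$, and $r(z)\in\Phi(t_x)$ exactly when $z\in g(x)$. Hence
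$$\{t_x\}\text{ covers }s_z\iff z\in f(x)\cap g(x).\tag{8}$$

*Intersections.* Take $E=\{s_z:z\in Z_=\}$ and $D=\{t_x:x\in I^+\}$. By (7), (8) and Theorem 1, $K$ is an intersection of achievable languages exactly when the instance has no solution.

*The infimal superlanguage.* Add events $\lambda_1,\lambda_2,\lambda$, with $A_\lambda=\{\lambda_1,\lambda_2\}$. Take
$$\begin{aligned}
E&=\{s_z\lambda_k:z\in Z_{\ne},\ k=1,2\}\cup\{\bar x\lambda:x\in I^+\},\\
D&=\{t_x\lambda_k:x\in I^+,\ k=1,2\}.
\end{aligned}$$
No single string of $D$ covers $\bar x\lambda$, whose two observations end in different letters. By (7) and (8), the set $D'$ in (5) consists of the strings $t_x\lambda_k$ for which $x$ is a solution.

If there is no solution, $D'$ is empty and hence free. If $x$ is a solution, then $\{t_x\lambda_1,t_x\lambda_2\}\subseteq D'$ covers $\bar x\lambda$. By (5), the infimal achievable superlanguage exists exactly when there is no solution. ∎
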